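\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\vth}{\vartheta}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gm}{\mathbb{G}_m}
\newcommand{\one}{\mathds{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{Testing Truncation Dependence without Marginal Models: The Boundary Law for the Gumbel-Barnett Copula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A lifetime is double-truncated when it is recorded only if it ends during an observation period. Toparkus and Wei{\ss}bach test whether such a lifetime is independent of the date of birth, with the Gumbel-Barnett copula as the alternative. For Exponential lifetimes and Uniform births, they show that their estimator has an even mixture as its limit under independence. We derive the boundary law when both margins are unspecified. A new parameter then appears, the probability $p$ of dying at an observable age. It is not identified under independence, and the effective dependence is its product with the copula parameter. We construct a consistent estimator and obtain its limit under independence and under local alternatives. For known $p$, the even mixture persists, with the semiparametrically efficient variance. If $p$ is only known to lie in an interval, the limit is governed by the maximum of a Gaussian process, and the boundary has probability strictly below one half. Without a lower bound for $p$, no estimator is locally uniformly consistent. The associated test keeps its level for every sample size and all margins. It is consistent and asymptotically admissible, and it attains the power envelope for known $p$. In the Exponential-Uniform example with a short observation period, a version that uses no information on $p$ has efficiency tending to one, whereas the efficiency of the conditional Kendall's tau tends to zero.
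\end{abstract}

\section{Introduction}

Registers often list a unit only if it dies within an observation period. Let the births fall into a period of length $G$, followed by an observation period of length $s$. A unit with lifetime $X$, and with age $T$ at the start of the observation, is then listed if $T\le X\le T+s$. Estimation under such double truncation (DT) usually takes $X$ and $T$ to be independent (Efron and Petrosian, 1999; Wei{\ss}bach and Wied, 2022). A trend in life expectancy violates this assumption.

Toparkus and Wei{\ss}bach (2023), hereafter TW, model the trend by the parameter $\vth\ge0$ of the Gumbel-Barnett copula. Their main result, Theorem 3, gives the limit of the maximum likelihood estimator at $\vth=0$. In the copula coordinate, it is a point mass at zero and a half-normal law, each with weight $1/2$. The theorem requires an Exponential $X$, a Uniform $T$, and an information condition, their (A5), which is checked numerically. The marginal models are a real restriction: for the enterprise data of TW, the goodness-of-fit test of Toparkus and Wei{\ss}bach (2025) rejects the Exponential lifetime.

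Without marginal models, the standard test is the conditional Kendall's tau (Tsai, 1990; Efron and Petrosian, 1999; Martin and Betensky, 2005). Weighted log-rank tests, including a score test, are due to Emura and Wang (2010) for one-sided truncation; see Shen (2011) for DT. Permutation tests against general alternatives are found in Chiou et al.\ (2018) and Tenzer et al.\ (2022). Copulas with unspecified margins are fitted by Chaieb et al.\ (2006) and, under DT, by Moreira et al.\ (2021), who give algorithms and a bootstrap. We know of no boundary law, and of no test attaining the power envelope, for this semiparametric DT model.

We supply both for the Gumbel-Barnett copula, with no information condition. The main result is Theorem \ref{main}. Its form differs from that in TW because independence becomes a singular point of the model: the scores of the local alternatives fill a curved cone instead of a half-line. Limits of this general type go back to Chernoff (1954) and Davies (1977); see also Dacunha-Castelle and Gassiat (1997) and Andrews (2001). Our task is to determine the cone and to reach the corresponding limit although both margins are estimated.

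Section \ref{secpop} states the model and factorizes the likelihood. Section \ref{secid} studies identification, near independence and away from it. Section \ref{sectest} contains the boundary law, the optimality of the test and a comparison with Kendall's tau. Section \ref{secfin} treats finite samples. Auxiliary results are proved in the appendices.

\section{Model, sampling design, and likelihood}\label{secpop}

\subsection{Latent sample}

Fix $G,s>0$ and let $L:=G+s$ be the largest observable age.
\begin{itemize}
\item[(B1)] Parameter space: $\vth\in[0,\bar\vth]$ for a fixed $\bar\vth\in(0,1)$.
\item[(B2)] Margins: the distribution functions (CDF) $F^X$ on $[0,\infty)$ and $F^T$ on $[0,G]$ are continuous and vanish at $0$. They are strictly increasing on $[0,L]$ and $[0,G]$, respectively, and otherwise unknown.
\item[(B3)] Copula: $(X_i,T_i)$, $i=1,\dots,n$, are i.i.d.\ with the copula
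\[
C^\vth(u,v)=u+v-1+(1-u)(1-v)e^{-\vth\log(1-u)\log(1-v)}.
\]
\end{itemize}
With $a=-\log(1-u)$ and $b=-\log(1-v)$, the copula density is
\begin{equation}\label{cop}
c_\vth=e^{-\vth ab}N,\qquad N:=(1+\vth a)(1+\vth b)-\vth\ge1-\bar\vth.
\end{equation}
Up to its sign, the local dependence function of Holland and Wang (1987) is
\begin{equation}\label{omega}
\omega:=-\partial_a\partial_b\log c_\vth=\vth+\vth^3/N^2.
\end{equation}

\subsection{Observations}

\begin{itemize}
\item[(B4)] Truncation: a unit is recorded if and only if it lies in $D:=\{(x,t):0<t\le x\le t+s,\ t\le G\}$.
\end{itemize}
Given that $M=m$ units are recorded, the observations $Z_j=(\widetilde X_j,\widetilde T_j)$, $j=1,\dots,m$, are i.i.d.\ with the latent law conditioned on $D$. We call this law $P$. As $n$ is unknown, we condition on $M=m$ throughout and let $m\to\infty$. For a fixed latent law, $M/n$ tends to the selection probability, so that $\sqrt m$-limits translate directly into the $\sqrt n$-limits of TW.

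\subsection{Likelihood}

We replace the margins by
\[
p:=F^X(L),\qquad F:=F^X/p\ \text{ on }[0,L],\qquad K:=1-(1+\vth H)e^{-H},
\]
where $H:=-\log(1-F^T)$. The map $b\mapsto1-(1+\vth b)e^{-b}$ has the positive derivative $(1-\vth+\vth b)e^{-b}$. Hence $F$ and $K$ are continuous, strictly increasing CDFs on $[0,L]$ and $[0,G]$. Any such pair can be combined with any $p\in(0,1]$ and any $\vth$. Put
\[
\gamma:=(p,\vth),\qquad\eta:=p\vth,\qquad Q:=\alpha^{-1}\one_D\cdot(F\otimes K),\qquad\alpha:=(F\otimes K)(D).
\]
For $u,v\in[0,1)$, let $\beta_\vth(v)\ge0$ solve $(1+\vth\beta)e^{-\beta}=1-v$, and define
\[
A_p(u):=-\frac{\log(1-pu)}p,\qquad
\kappa_\vth:=1+\frac{\vth}{1-\vth+\vth\beta_\vth},\qquad
B_\vth:=\beta_\vth-\kappa_\vth,
\]
with $A_0(u):=u$. The functions $A_p$ and $B_\vth$ are strictly increasing and analytic. They are jointly continuous in parameter and argument.

\begin{lemma}\label{fact}
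Under (B1)--(B4), with $u=F(x)$ and $v=K(t)$,
\[
\frac{dP}{dQ}(x,t)\ \propto\ e^{-\eta A_p(u)\beta_\vth(v)}\{1+\eta A_p(u)\kappa_\vth(v)\}.
\]
\end{lemma}
\begin{proof}
Evaluate \eqref{cop} at $(F^X(x),F^T(t))$. Then $\vth a=\eta A_p(u)$, $b=\beta_\vth(v)$ and $N=(1-\vth+\vth b)\{1+\vth a\kappa_\vth(v)\}$. Finally, $dF^X=p\,dF$ and $(1-\vth+\vth b)\,dF^T=dK$.
\end{proof}

Under $H_0:\vth=0$ we thus have $P=Q$, whatever $p$ is. But $P$ also approaches $Q$ when $p\to0$ with $\vth$ fixed. Independence is therefore reached along two edges,
\[
\Gamma_0:=([0,1]\times\{0\})\cup(\{0\}\times[0,\bar\vth]).
\]
At $\gamma=(p,\vth)\in\Gamma_0$, the score for $\eta$ is, up to centring,
\[
h_\gamma(x,t):=-A_p(F(x))\,B_\vth(K(t)).
\]

We will need a common bound. From now on, $c$ and $C$ are positive constants whose values may change. Let $\widetilde F$ and $\widetilde K$ be the margins of $Q$, and let $\ell(u):=1-\log(1-u)$. We have $A_p\le\ell$ and $1\le\kappa_\vth\le1/(1-\bar\vth)$. Also $\beta_\vth\le2\ell$, because $(1+\beta)e^{-\beta}\le2e^{-\beta/2}$. As measures, $F\ge\alpha\widetilde F$ and $K\ge\alpha\widetilde K$. Hence, for all $p$ and $\vth$,
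\begin{equation}\label{env}
A_p(F)\le C\ell(\widetilde F),\qquad\beta_\vth(K)+\kappa_\vth(K)\le C\ell(\widetilde K).
\end{equation}
By the Cauchy-Schwarz inequality, $\mathcal E(x,t):=\ell(\widetilde F(x))\,\ell(\widetilde K(t))$ has all moments under $Q$.

Under $H_0$, conditioning removes the margins. Let $\cO$ be the $\sigma$-field generated by the ordered $\widetilde X_j$ and the ordered $\widetilde T_j$. Call a permutation $\pi$ admissible if $(\widetilde X_{\pi(j)},\widetilde T_j)\in D$ for all $j$. We write $P^*$ and $\E^*$ for a uniform draw of an admissible $\pi$, and $R^\pi$ for a statistic $R$ evaluated on the re-matched sample. Under $Q$, the sample has density $\alpha^{-m}\prod_j\one_D(Z_j)$ with respect to $(F\otimes K)^m$, and the latter law makes all matchings equally likely given $\cO$. This gives the independence lemma of Efron and Petrosian (1999): for $R$ symmetric in the observations,
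\begin{equation}\label{perm}
\text{under $Q$, the law of $R$ given $\cO$ is the law of $R^\pi$ under $P^*$.}
\end{equation}

\section{Identification}\label{secid}

\subsection{Near independence}

Fix $F$ and $K$. Norms and inner products refer to $L^2(Q)$, and $\Gm g:=m^{-1/2}\sum_j\{g(Z_j)-Qg\}$. A \emph{local sequence with limit} $(\lambda,\gamma_0)\in[0,\infty)\times\Gamma_0$ is a sequence of laws $P_m$ whose parameters satisfy
\[
(p_m,\vth_m)\to\gamma_0,\quad\sqrt m\,p_m\vth_m\to\lambda,\quad
dF_m\propto e^{\varphi/\sqrt m}dF,\quad dK_m\propto e^{\chi/\sqrt m}dK,
\]
for bounded measurable $\varphi$ and $\chi$. Every limit $(\lambda,\gamma_0)$ occurs. A fixed law in $H_0$ is a local sequence with $\lambda=0$.

\begin{lemma}\label{lan}
For a local sequence, let $g$ be $\varphi(x)+\chi(t)+\lambda h_{\gamma_0}(x,t)$ minus its $Q$-mean. Under $Q$,
\[
\log\frac{dP_m^m}{dQ^m}=\Gm g-\tfrac12\|g\|^2+o_P(1).
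\]
In particular, $P_m^m$ and $Q^m$ are mutually contiguous.
\end{lemma}
\begin{proof}
By Lemma \ref{fact}, $dP_m/dQ\propto e^{y_m}$ with
\[
y_m=(\varphi+\chi)/\sqrt m-\eta_mA\beta+\log(1+\eta_mA\kappa).
\]
Here $\eta_m=p_m\vth_m$, and $A,\beta,\kappa$ are evaluated with the parameters of $P_m$. Almost everywhere, $\sqrt m\,y_m\to\varphi+\chi+\lambda h_{\gamma_0}$. Since $F_m\ge cF$ and $K_m\ge cK$ as measures, \eqref{env} holds for them uniformly in $m$. Hence $\sqrt m|y_m|\le C\mathcal E$ and $e^{y_m}\le C\mathcal E$, so that $\sqrt m|e^{y_m}-1|\le C\mathcal E^2$. Dominated convergence gives $\sqrt m(dP_m/dQ-1)\to g$ in $L^2(Q)$. This implies differentiability in quadratic mean with score $g$, and hence the expansion (van der Vaart and Wellner, 1996, Lemma 3.10.11).
\end{proof}

Changes of the margins produce additive scores. Let $\cA$ be the space of all $\varphi(x)+\chi(t)$ with $\varphi\in L^2(\widetilde F)$ and $\chi\in L^2(\widetilde K)$. The efficient score $\psi_\gamma$ is the projection of $h_\gamma$ on $\cA^\perp$. We put
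\[
\cI(\gamma,\gamma'):=\langle\psi_\gamma,\psi_{\gamma'}\rangle,\qquad\sigma(\gamma):=\|\psi_\gamma\|.
\]
By \eqref{env}, the maps $\gamma\mapsto h_\gamma$ and $\gamma\mapsto\psi_\gamma$ are continuous in $L^2(Q)$.

A \emph{rectangle} will mean a product $I\times J$ of non-degenerate closed intervals within the closure of $D$. On a rectangle, $Q$ is a product measure. Let $\mathcal R$ consist of all $\varphi(x)\chi(t)\one_{I\times J}(x,t)$ with square-integrable factors and $\int_I\varphi\,dF=\int_J\chi\,dK=0$. The following lemma, proved in Appendix \ref{appinfo}, takes the place of TW's assumption (A5).

\begin{lemma}\label{info}
(i) $\cA$ is closed, and $\cA^\perp$ is the closed linear span of $\mathcal R$.

(ii) There is a $g_0\in\cA^\perp$ with $\|g_0\|=1$ and $\langle g_0,\psi_\gamma\rangle>0$ for all $\gamma\in\Gamma_0$. In particular, $\min_{\Gamma_0}\sigma>0$.

(iii) For $\gamma\ne\gamma'$ in $\Gamma_0$, the scores $\psi_\gamma$ and $\psi_{\gamma'}$ are not proportional.
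\end{lemma}

In passing, (A5) itself always holds in the model of TW. By their information equality, it says that no non-trivial combination of the two scores is constant on $D$. Write $f$ for their density, $\theta$ for the Exponential rate, $a=\theta x$ and $b=-\log(1-t/G)$. Then
\[
\theta\,\partial_\theta\log f=1-a(1+\vth b)\Big(1-\frac\vth N\Big),\qquad
\partial_\vth\log f=-ab+\frac{a+b+2\vth ab-1}N.
\]
A combination that is constant on $D$ is constant on $[0,\infty)^2$, by analyticity. Setting $a=0$ shows that its second coefficient vanishes. Letting $a\to\infty$ then shows the same for the first.

\subsection{Away from independence}

Two points $(x,t)$ and $(x',t')$ of $D$ are \emph{comparable} if $(x,t')$ and $(x',t)$ are also in $D$. Let $\tau$ equal $-\operatorname{sign}\{(x-x')(t-t')\}$ for comparable points, and zero otherwise. Then
\[
U_m:=\binom m2^{-1}\sum_{i<j}\tau(Z_i,Z_j)
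\]
is the conditional Kendall statistic, signed so that it is large for negative dependence.

We also need a pilot estimator, for which we use a lower bound in the manner of Donoho (1988). Consider all laws $P$ allowed by (B1)--(B4) whose bivariate CDF has supremum distance less than $m^{-1/4}$ from the empirical one. Let $\check\vth_m$ be the infimum of their copula parameters, or $\bar\vth$ if there is no such law. Appendix \ref{apppilot} proves the following.

\begin{lemma}\label{pilot}
(i) For every sample with $m\ge2$, $P^*(U_m^\pi>m^{-1/4})\le\sqrt m/\lfloor m/2\rfloor$.

(ii) For a fixed law with $\vth>0$, we have $\E\tau(Z_1,Z_2)>0$, and $\check\vth_m\to\vth$ in probability.
\end{lemma}

\section{Boundary law and test for independence}\label{sectest}

Let $\mathbb F_m$ and $\mathbb K_m$ be the empirical laws of the $\widetilde X_j$ and of the $\widetilde T_j$. Define probability measures $\hat F,\hat K$ and a number $\hat\alpha>0$ by
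\begin{equation}\label{self}
\begin{split}
\{\hat K[x-s,x]+m^{-1}\}\,\hat F(dx)&=\hat\alpha\,\mathbb F_m(dx),\\
\{\hat F[t,t+s]+m^{-1}\}\,\hat K(dt)&=\hat\alpha\,\mathbb K_m(dt).
\end{split}
\end{equation}
Without the terms $m^{-1}$, these equations define the estimator of Efron and Petrosian (1999). With them, there is always a unique solution. Indeed, a matrix with positive entries, here $\one_D(\widetilde X_i,\widetilde T_j)+m^{-1}$, is made doubly stochastic by positive row and column factors that are unique up to a scalar (Sinkhorn, 1964). The solution is $\cO$-measurable.

For $\gamma=(p,\vth)\in\Gamma_0$, let
\[
\hat h_\gamma(x,t):=-A_p\Big(\frac m{m+1}\hat F(x)\Big)B_\vth\Big(\frac m{m+1}\hat K(t)\Big),\qquad
S_m(\gamma):=\sum_{j=1}^m\hat h_\gamma(Z_j).
\]
The estimated score and information of the matching, given $\cO$, are
\[
\Psi_m(\gamma):=m^{-1/2}\{S_m(\gamma)-\E^*S_m^\pi(\gamma)\},\qquad V_m(\gamma):=\E^*[\Psi_m^\pi(\gamma)^2].
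\]

Prior knowledge enters through a non-empty compact set $\Gamma\subset\Gamma_0$. Without any knowledge, take $\Gamma=\Gamma_0$. Let
\[
W_m:=\max_{\gamma\in\Gamma}\frac{\Psi_m(\gamma)}{\sqrt{V_m(\gamma)}},\qquad
\hat\eta_m:=\frac{W_m^+}{\sqrt{mV_m(\hat\gamma_m)}},
\]
where $\hat\gamma_m$ is the lexicographically smallest maximizer and $y^+:=\max(y,0)$. If $V_m$ has a zero on $\Gamma$, put $W_m=\hat\eta_m=0$ and let $\hat\gamma_m$ be a fixed point of $\Gamma$. Otherwise $(\hat\eta_m,\hat\gamma_m)$ maximizes the quadratic log-likelihood $\sqrt m\,\eta\Psi_m(\gamma)-m\eta^2V_m(\gamma)/2$ over $[0,\infty)\times\Gamma$.

To estimate $\vth$ itself, choose a range for $p$ and take
\begin{equation}\label{range}
\Gamma=[p_-,p_+]\times\{0\},\qquad0<p_-\le p_+\le1.
\end{equation}
With $\hat\gamma_m=(\hat p_m,0)$, define
\[
\hat\vth_m:=\begin{cases}\min(\hat\eta_m/\hat p_m,\bar\vth),&U_m\le m^{-1/4},\\ \check\vth_m,&U_m>m^{-1/4}.\end{cases}
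\]

\subsection{Theory}

Let $\mathbb B$ be the centred Gaussian process on $L_0^2:=\{g\in L^2(Q):Qg=0\}$ with covariance $\langle g,g'\rangle$, and let $\mathbb Z(\gamma):=\mathbb B(\psi_\gamma)$. The next lemma says that estimating the margins has no first-order effect. It needs no rate of convergence for $\hat F$ and $\hat K$, because the centring by $\E^*$ removes their bias. The proof is in Appendix \ref{appscore}.

\begin{lemma}\label{score}
The process $\mathbb Z$ has a continuous version, and the following holds under $Q$.

(i) $\Psi_m(\gamma)=\Gm\psi_\gamma+o_P(1)$ for each $\gamma$, and $\Psi_m$ is tight in $C(\Gamma_0)$.

(ii) $\sup_{\Gamma_0}|V_m-\sigma^2|\to0$ in probability.

(iii) The law of $\Psi_m^\pi$ under $P^*$ converges weakly to that of $\mathbb Z$, in probability.
\end{lemma}

\begin{theorem}\label{cons}
Under (B1)--(B4) and with $\Gamma$ as in \eqref{range}, $\hat\vth_m\to\vth$ in probability, for all fixed margins and every $\vth\in[0,\bar\vth]$.
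\end{theorem}
\begin{proof}
For $\vth=0$, Lemma \ref{pilot}(i) and \eqref{perm} show that $U_m\le m^{-1/4}$ with probability tending to one. Lemmas \ref{info}(ii) and \ref{score} give $\hat\eta_m=O_P(m^{-1/2})$. For $\vth>0$, $U_m$ converges to its positive mean, and Lemma \ref{pilot}(ii) applies.
\end{proof}

For the boundary law, define
\[
Y(\gamma):=\frac{\mathbb Z(\gamma)+\lambda\,\cI(\gamma,\gamma_0)}{\sigma(\gamma)},\qquad W:=\max_{\gamma\in\Gamma}Y(\gamma).
\]

\begin{theorem}\label{main}
Assume (B1)--(B4), and consider a local sequence with limit $(\lambda,\gamma_0)$, for instance a fixed law in $H_0$.

(i) For every $\Gamma$, the maximizer $\gamma^*$ of $Y$ on $\Gamma$ is almost surely unique, $W$ has a continuous and strictly increasing CDF, and
\[
(W_m,\ \hat\gamma_m,\ \sqrt m\,\hat\eta_m)\ \stackrel d\to\ \big(W,\ \gamma^*,\ W^+/\sigma(\gamma^*)\big).
\]

(ii) For $\Gamma$ as in \eqref{range}, and with $\gamma^*=(p^*,0)$,
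\[
\sqrt m\,\hat\vth_m\ \stackrel d\to\ \frac{W^+}{p^*\sigma(\gamma^*)}.
\]
Under $H_0$, this limit is a mixture of a law on $(0,\infty)$ and the point mass at zero. The weight of the latter is
\[
w=\Pr\big(\max\nolimits_\Gamma\mathbb Z\le0\big)=\lim_{m\to\infty}\Pr(\hat\vth_m=0).
\]
We have $w=1/2$ if $p_-=p_+$, and $0<w<1/2$ if $p_-<p_+$. For known $p$, that is for $\Gamma=\{\gamma_0\}=\{(p,0)\}$, the limit along the local sequence is the positive part of a normal variable with mean $\lim\sqrt m\,\vth_m$ and variance $\{p\,\sigma(\gamma_0)\}^{-2}$.

(iii) No estimator $\tilde\vth_m$ satisfies $\tilde\vth_m-\vth_m\to0$ in probability along all local sequences.
\end{theorem}

\begin{proof}
(i) The score $g$ of Lemma \ref{lan} satisfies $\langle\psi_\gamma,g\rangle=\lambda\cI(\gamma,\gamma_0)$. Contiguity preserves tightness and convergence in probability. Lemma \ref{score} and Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6 and Example 6.7) therefore show that $\Psi_m/\sqrt{V_m}$ converges in law to $Y$ in $C(\Gamma)$, while $V_m\to\sigma^2$ uniformly.

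By Lemma \ref{info}(iii), $Y(\gamma)-Y(\gamma')$ has positive variance for $\gamma\ne\gamma'$. A continuous Gaussian process on a compact metric space with this property has almost surely a unique maximizer (Kim and Pollard, 1990, Lemma 2.6). Maximum and maximizer are continuous at every function with a unique maximizer, so that the continuous mapping theorem gives the stated convergence.

Now take $g_0$ from Lemma \ref{info}(ii), and put $\xi:=\mathbb B(g_0)$ and $d(\gamma):=\langle g_0,\psi_\gamma\rangle/\sigma(\gamma)$. The process $Y-\xi d$ is independent of the standard normal $\xi$, and $d$ is continuous and positive. Given $Y-\xi d$, the maximum $W$ is thus a continuous, strictly increasing function of $\xi$ that maps onto $\mathbb R$. Hence $W$ has no atoms and gives positive probability to every open interval.

(ii) By Lemma \ref{pilot}(i), \eqref{perm} and contiguity, $U_m\le m^{-1/4}$ with probability tending to one. The limit follows from (i), since $\hat p_m\ge p_->0$. On this event, $\hat\vth_m=0$ is equivalent to $W_m\le0$. This gives the formula for $w$, and $w>0$ by (i). For a single point $\Gamma$, the variable $W$ is standard normal under $H_0$, so that $w=1/2$. If $\Gamma$ contains points $\gamma\ne\gamma'$, then $\mathbb Z(\gamma)$ and $\mathbb Z(\gamma')$ have correlation below one, and
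\[
w\le\Pr\{\mathbb Z(\gamma)\le0,\ \mathbb Z(\gamma')\le0\}<1/2.
\]
For known $p$, the limit is the positive part of $\lambda/p+\mathbb Z(\gamma_0)/\{p\,\sigma^2(\gamma_0)\}$, and $\lambda/p=\lim\sqrt m\,\vth_m$.

(iii) Keep $F$ and $K$ fixed and take $(p_m,\vth_m)=(1/m,\bar\vth)$. This is a local sequence with score $g=0$. By Lemma \ref{lan}, the total variation distance between $P_m^m$ and $Q^m$ tends to zero. But $Q$ is the law for $(p_m,\vth_m)=(1/m,0)$, and no estimator can tend to both $\bar\vth$ and $0$.
\end{proof}

Part (iii) is the reason for the lower bound $p_-$. No such bound is needed for testing. Fix a level $\nu\in(0,1)$ and any $\Gamma$. Let $\overline W_m:=W_m$ if $U_m\le m^{-1/4}$, and $\overline W_m:=\infty$ otherwise. The test is
\[
\phi_m:=\one\big\{P^*(\overline W_m^\pi\ge\overline W_m)\le\nu\big\}.
\]
Let $F_W$ be the CDF of $W$ for $\lambda=0$, and $q:=F_W^{-1}(1-\nu)$. Let $\Phi$ be the standard normal CDF, and $z:=\Phi^{-1}(1-\nu)$. We call a sequence of tests \emph{valid} if the limit superior of its rejection probability is at most $\nu$ along every local sequence with $\vth_m\equiv0$.

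\begin{theorem}\label{opt}
Assume (B1)--(B4).

(i) Along a local sequence, the power of $\phi_m$ tends to $\Pr(W>q)$. In particular, $\phi_m$ is valid.

(ii) Along a local sequence, the limit superior of the power of any valid sequence of tests is at most $1-\Phi\{z-\lambda\sigma(\gamma_0)\}$. The test $\phi_m$ with $\Gamma=\{\gamma_0\}$ attains this envelope. No valid sequence has power tending to the envelope along two local sequences with $\lambda>0$ and different $\gamma_0$.

(iii) For every $\Gamma$, $\phi_m$ is asymptotically admissible. That is, if $\phi'_m$ is valid and $\liminf\E(\phi'_m-\phi_m)\ge0$ along all local sequences with $\lambda>0$ and $\gamma_0\in\Gamma$, then $\E(\phi'_m-\phi_m)\to0$ along all local sequences.
\end{theorem}

The envelope is derived as in Choi et al.\ (1996). The argument for (iii) is that of Birnbaum (1955) and Stein (1956).

\begin{proof}
(i) By Lemma \ref{score} and the continuity of $F_W$, the function $y\mapsto P^*(W_m^\pi\ge y)$ converges uniformly to $1-F_W$, in probability under $Q$. By contiguity, this also holds along the local sequence. With Lemma \ref{pilot}(i), we obtain $P^*(\overline W_m^\pi\ge\overline W_m)=1-F_W(W_m)+o_P(1)$. Now apply Theorem \ref{main}(i).

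(ii) Let $\phi'_m$ be valid, and let $(e_k)$ be an orthonormal basis of $L_0^2$. Every subsequence has a further subsequence along which $(\phi'_m,\Gm e_1,\Gm e_2,\dots)$ converges in law under $Q$. Let $\phi'$ be the conditional expectation of the first limit coordinate given the others, which we identify with the $\mathbb B(e_k)$. By Lemma \ref{lan} and the third lemma, the power along a local sequence with score $g$ tends to
\[
\Pi(g):=\E\big[\phi'\,e^{\mathbb B(g)-\|g\|^2/2}\big].
\]
This function is continuous on $L_0^2$. Sums of bounded $\varphi$ and $\chi$ are dense in $\cA$, so that validity gives $\Pi\le\nu$ on $\cA\cap L_0^2$.

The score of a local sequence has the form $g_1+\lambda\psi_{\gamma_0}$ with $g_1\in\cA\cap L_0^2$. The Neyman-Pearson lemma for the shift $g_1$ against the shift $g_1+\lambda\psi_{\gamma_0}$ gives the bound. For $\lambda>0$, equality forces $\phi'=\one\{\mathbb Z(\gamma_0)>z\sigma(\gamma_0)\}$ almost surely. By Lemma \ref{info}(iii), this is impossible for two values of $\gamma_0$. Attainment follows from (i).

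(iii) Construct $\phi'$ as before. By (i), the corresponding limit test for $\phi_m$ is $\phi:=\one\{\max_\Gamma\mathbb Z/\sigma>q\}$. Fix $\gamma\in\Gamma$ and write $\zeta:=\mathbb Z(\gamma)/\sigma(\gamma)-q$. By continuity, the assumed inequality between the powers extends to all shifts $\lambda\psi_\gamma$. Hence $\E[(\phi'-\phi)e^{y\zeta}]\ge0$ for all $y>0$. Since $\phi=1$ on $\{\zeta>0\}$, it follows that
\[
\E\big[(1-\phi')e^{y\zeta}\one\{\zeta>0\}\big]\le1.
\]
Letting $y\to\infty$ gives $\phi'=1$ almost surely on $\{\zeta>0\}$. Applying this to a countable dense subset of $\Gamma$ yields $\phi'\ge\phi$. As $\E\phi'\le\nu=\E\phi$, the two tests agree almost surely. The subsequence was arbitrary, and the claim follows.
\end{proof}

Thus an asymptotically uniformly most powerful test exists for known $p$, and none exists as soon as two values of $p$ are possible.

\subsection{Example: comparison with Kendall's tau}

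Let $\tau_1(\cdot):=\int\tau(\cdot,z')\,Q(dz')$. By the H\'ajek projection, $\sqrt m\,U_m=2\Gm\tau_1+o_P(1)$ under $Q$ (van der Vaart, 1998, Theorem 12.3). Appendix \ref{appken} shows that $\tau_1\in\cA^\perp$ and $\langle\tau_1,\psi_{\gamma_0}\rangle>0$. By the third lemma, the one-sided Kendall test has the limiting power
\[
1-\Phi\{z-\varrho\,\lambda\sigma(\gamma_0)\},
\]
where $\varrho=\varrho_\tau$ is the correlation of $\tau_1$ and $\psi_{\gamma_0}$. The Pitman efficiency relative to the envelope is $\varrho^2$.

The simplest version of $\phi_m$ takes $\Gamma=\{(0,0)\}$ and uses no information on $p$. Up to an additive term, its score is $F(x)\log\{1-K(t)\}$. By Theorem \ref{opt}(i), its limiting power has the same form, with the correlation $\varrho=\varrho_0$ of $\psi_{(0,0)}$ and $\psi_{\gamma_0}$.

\begin{theorem}\label{ken}
(i) For all $F$, $K$ and $\gamma_0$, we have $\varrho_\tau<1$.

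(ii) Let $X$ be Exponential with rate $\theta$, let $T$ be Uniform on $[0,G]$, and let $\gamma_0=(1-e^{-\theta L},0)$. For fixed $\theta$ and $G$, as $s\to0$,
\[
\varrho_\tau^2=O\big(s\log^2(1/s)\big),\qquad\varrho_0=1-O(s).
\]
\end{theorem}

The proof is in Appendix \ref{appken}. In the population model of TW, the Kendall test therefore needs an unbounded multiple of our sample size as the observation period shrinks. The reason is that the information concentrates on the oldest cohorts, while Kendall's tau weights all comparable pairs equally.

\section{Level and power in finite samples}\label{secfin}

The level of the test does not rest on an approximation.

\begin{theorem}\label{finite}
Assume (B1)--(B4), and let $\Gamma$ and $m\ge2$ be arbitrary.

(i) If $\vth=0$, then $\E\phi_m\le\nu$ for all margins.

(ii) Let $\mu:=\E\tau(Z_1,Z_2)$. If $\mu>m^{-1/4}$ and $\sqrt m/\lfloor m/2\rfloor\le\nu$, then
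\[
\E\phi_m\ge1-\exp\big\{-\tfrac12\lfloor m/2\rfloor(\mu-m^{-1/4})^2\big\}.
\]
In particular, $\phi_m$ is consistent against every fixed alternative with $\vth>0$.
\end{theorem}
\begin{proof}
By \eqref{perm}, $P^*(\overline W_m^\pi\ge\overline W_m)$ is the exact conditional tail probability at the observed value. This proves (i). For (ii), Lemma \ref{pilot}(i) shows that the test rejects whenever $U_m>m^{-1/4}$. For a kernel with values in $[-1,1]$, the inequality of Hoeffding (1963) for U-statistics reads $\Pr(U_m\le\mu-y)\le\exp(-\lfloor m/2\rfloor y^2/2)$ for $y>0$. Finally, $\mu>0$ for $\vth>0$ by Lemma \ref{pilot}(ii).
\end{proof}

\section{Discussion}

The even mixture in TW does not depend on the Exponential and Uniform shapes. What the parametric model supplies is an extrapolation beyond the largest observable age. For local inference on $\vth$, only one number of this extrapolation matters, namely $p$. When it is known, the even mixture and an optimal test are both available with unspecified margins. Otherwise Theorem \ref{main} gives the replacement.

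Some questions remain. We derive the limit at and near the boundary, and prove only consistency for fixed $\vth>0$. The pilot $\check\vth_m$ serves that purpose alone; it is not designed for computation, and the test does not use it. We do not show that the full likelihood estimator of Moreira et al.\ (2021) has the limit of Theorem \ref{main}. Our statements concern the exact law $P^*$, which in practice is simulated (Diaconis et al., 2001; Tenzer et al., 2022). We report no simulations and have not reanalysed the enterprise data.

\appendix

\section{Proof of Lemma \ref{info}}\label{appinfo}

(i) It suffices to show that $\cA=\mathcal R^\perp$. The inclusion $\cA\subset\mathcal R^\perp$ is clear. Let $g\in\mathcal R^\perp$. For $J=[t_1,t_2]\subset[0,G]$ with $0<t_2-t_1<s$, put $I_J:=[t_2,t_1+s]$. On the rectangle $I_J\times J$, the measure $Q$ is a product and $g$ is orthogonal to all products of centred functions. Hence $g=\varphi_J(x)+\chi_J(t)$ almost everywhere there, with square-integrable summands.

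If $J'\subset J$, both representations hold on $I_J\times J'$, so that $\chi_J-\chi_{J'}$ is a.e.\ constant on $J'$. Consequently, any two of the $\chi_J$ differ by a constant on the intersection of their intervals. Choose an integer $k\ge2$ with $\delta:=G/k<s/2$, and cover $[0,G]$ by the intervals $[(i-1)\delta,(i+1)\delta]$, $1\le i<k$. Adjusting constants along this chain gives one function $\chi\in L^2(K)\subset L^2(\widetilde K)$. For every $J$, the difference $\chi-\chi_J$ is locally a.e.\ constant. Since $K$ has full support, it is a.e.\ constant on $J$.

Thus, for $F$-almost every $x$, the function $t\mapsto g(x,t)-\chi(t)$ is a.e.\ constant on each such $J\subset[x-s,x]$ with rational endpoints. It is then a.e.\ constant on $[x-s,x]\cap[0,G]$. So $g-\chi$ is a function of $x$ alone. It lies in $L^2(Q)$, and $g\in\cA$.

(ii) Take a rectangle $I\times J$. Let $\bar x$ and $\bar t$ be the means of $F$ on $I$ and of $K$ on $J$. Let $g_0\in\mathcal R$ be the normalization of $-(x-\bar x)(t-\bar t)\one_{I\times J}$. Then $\langle g_0,\psi_\gamma\rangle=\langle g_0,h_\gamma\rangle$. This is a positive multiple of the covariance of $x$ and $A_p(F(x))$ on $I$, times the covariance of $t$ and $B_\vth(K(t))$ on $J$. Both are positive, since all four functions are strictly increasing.

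(iii) Suppose that $\psi_\gamma$ and $\psi_{\gamma'}$ are proportional, with $\gamma'=(p',\vth')$. Then $h_\gamma$ minus a non-zero multiple of $h_{\gamma'}$ is additive on a rectangle. Take the mixed derivative in $(u,v)$. It follows that the derivatives $\dot A_p,\dot A_{p'}$ are proportional on an interval, and so are $\dot B_\vth,\dot B_{\vth'}$. By analyticity, this holds on $[0,1)$. From $\dot A_p(u)=1/(1-pu)$ we get $p=p'$. Furthermore,
\[
(1-v)\dot B_\vth(v)=\kappa_\vth(v)\big[1+\{\kappa_\vth(v)-1\}^2\big].
\]
The right-hand side tends to $1$ as $v\to1$, so that $\dot B_\vth=\dot B_{\vth'}$. At $v=0$ it is strictly increasing in $\kappa_\vth(0)=1/(1-\vth)$. Hence $\vth=\vth'$. \qed

\section{Proof of Lemma \ref{pilot}}\label{apppilot}

\subsection{The Kendall statistic}

Fix $\lfloor m/2\rfloor$ disjoint pairs of indices. Consider the map that exchanges the two lifetimes within one given pair if the pair is comparable, and does nothing otherwise. It is an involution on the admissible permutations. It changes the sign of this pair's $\tau$ and leaves the other pairs unchanged. The $\lfloor m/2\rfloor$ values of $\tau$ are therefore orthogonal under $P^*$, and their average has second moment at most $1/\lfloor m/2\rfloor$. As in Hoeffding (1963), $U_m^\pi$ is the mean of such averages over all pairings. The inequalities of Jensen and Chebyshev give (i).

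Let $\vth>0$, and let $x<x'$ and $t<t'$ span a rectangle in the interior of $D$. Integrating $\omega>0$ from \eqref{omega} shows that the configuration $(x,t'),(x',t)$ has a strictly larger density than $(x,t),(x',t')$. Comparable pairs have positive probability, so that $\E\tau(Z_1,Z_2)>0$.

\subsection{The pilot estimator}

For $(\vth,u_0,v_0)\in[0,\bar\vth]\times[0,1]^2$, let $\mathcal C(\vth,u_0,v_0)$ be the copula of the law on the unit square with density proportional to $c_\vth(u_0u,v_0v)$. These functions are positive and bounded by $\ell(u)\ell(v)$. Weak convergence of laws with continuous margins implies convergence of their copulas. Hence $\mathcal C$ is continuous in its three parameters. By \eqref{omega}, it is the independence copula if and only if $\vth u_0v_0=0$.

We claim that $\mathcal C$ determines $\vth$ when $\vth u_0v_0>0$. Suppose that two such triples, with first entries $\vth$ and $\vth'$, give the same copula. In the coordinates $(a,b)$, one law is then mapped to the other by $(a,b)\mapsto(\Lambda_1(a),\Lambda_2(b))$. Here $\Lambda_1$ and $\Lambda_2$ are compositions of marginal CDFs and their inverses. They fix $0$, and near $0$ they are smooth with positive derivatives. Under such a map, both $\omega$ and $\partial_a\partial_b\log\omega$ acquire the factor $\dot\Lambda_1\dot\Lambda_2$, so that their ratio is invariant.

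With $y:=N/\vth$, we have $\omega=\vth(1+y^{-2})$. On functions of $y$, the operator $\partial_a\partial_b$ acts as $\vth\,\partial_y(1+y)\partial_y$. This gives
\[
\frac{\partial_a\partial_b\log\omega}{\omega}=\mathcal J(y):=\frac{2(1+3y^2+2y^3)}{(1+y^2)^3},\qquad
\dot{\mathcal J}(y)=\frac{12y^2(1-2y-y^2)}{(1+y^2)^4}.
\]
Thus $\mathcal J$ increases strictly on $(0,\sqrt2-1]$ and decreases strictly afterwards. On the edge $b=0$, invariance means that
\[
\mathcal J(1/\vth-1+a)=\mathcal J(1/\vth'-1+\Lambda_1(a))\qquad\text{for small }a\ge0.
\]
If $\vth\ne\vth'$, the two arguments at $a=0$ lie strictly on opposite sides of $\sqrt2-1$. One side of the equation then increases in $a$ and the other decreases. This contradiction proves the claim.

Now let $P$ have parameter $\vth>0$, and let $P_k$ be laws of the model, with parameters $\vth_k$, whose CDFs converge uniformly to that of $P$. For $0<\epsilon<\min(s,G)$, condition on the rectangle $[\epsilon,s]\times[0,\epsilon]$. Put $a_0:=-\log\{1-F^X(\epsilon)\}$. The substitution $a'=a-a_0$, $b'=(1+\vth a_0)b$ turns the survival function $e^{-a-b-\vth ab}$ into a multiple of $e^{-a'-b'-\vth^\epsilon a'b'}$, where $\vth^\epsilon:=\vth/(1+\vth a_0)$. The conditional law therefore has a copula $\mathcal C(\vth^\epsilon,u_0,v_0)$ with positive parameters. The same holds for $P_k$, with some $\vth_k^\epsilon\le\vth_k$ as first parameter. These copulas converge. Compactness and the claim give $\vth_k^\epsilon\to\vth^\epsilon$. Letting $\epsilon\to0$, we obtain
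\begin{equation}\label{lsc}
\liminf_k\vth_k\ge\vth.
\end{equation}

The empirical CDF is within $O_P(m^{-1/2})$ of the true one. With probability tending to one, $P$ is therefore among the laws that define $\check\vth_m$. In that case $\check\vth_m\le\vth$, and all of those laws are within $2m^{-1/4}$ of $P$. By \eqref{lsc}, $\check\vth_m\ge\vth-o(1)$. \qed

\section{Proof of Lemma \ref{score}}\label{appscore}

All probabilities in this appendix refer to $Q$.

\subsection{The estimated margins}\label{appmar}

We show that $\hat\alpha\to\alpha$, and that $\hat F\to F$ and $\hat K\to K$ uniformly, all in probability. The braces in \eqref{self} are at most $2$. Hence $\hat\alpha\le2$ and, as measures,
\begin{equation}\label{lower}
\hat F\ge\hat\alpha\,\mathbb F_m/2,\qquad\hat K\ge\hat\alpha\,\mathbb K_m/2.
\end{equation}
Work on the almost sure event that $\mathbb F_m\to\widetilde F$ and $\mathbb K_m\to\widetilde K$ uniformly. Since $\min_{0\le t\le G}\widetilde F[t,t+s]>0$, \eqref{lower} and \eqref{self} give $\hat K\le C\mathbb K_m$ for large $m$.

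Put $\hat r(x):=\hat K[x-s,x]+m^{-1}$. By \eqref{self}, the law
\[
\hat Q(dx,dt):=(\one_D+m^{-1})\,\mathbb F_m(dx)\hat K(dt)/\hat r(x)
\]
has margins $\mathbb F_m$ and $\mathbb K_m$. Consider a subsequence along which $\hat K\to K_\infty$ and $\hat Q\to Q_\infty$ weakly. Then $K_\infty\le C\widetilde K$ has no atoms, so that $\hat r$ converges uniformly to $r_\infty(x):=K_\infty[x-s,x]$. The law $Q_\infty$ has margins $\widetilde F$ and $\widetilde K$. Over the non-empty open set $\{r_\infty>0\}\subset(0,L)$, it equals $\one_D\,\widetilde F(dx)K_\infty(dt)/r_\infty(x)$.

Let $(x_1,x_2)$ be a component of $\{r_\infty>0\}$. Then $K_\infty$ vanishes on $[x_1-s,x_1]$ and on $[x_2-s,x_2]$. Under $Q_\infty$, the event $x_1<X<x_2$ thus implies $x_1<T<x_2-s$. Comparing margins,
\[
0<Q(x_1<X<x_2)\le Q(x_1<T<x_2-s).
\]
In $D$, the second event is contained in the first, so that they differ by a $Q$-null set. If $x_1>0$, the difference contains a rectangle with $x$ just above $x_1$ and $t$ just below $x_1$. If $x_2<L$, it contains one with $x$ just below $x_2$ and $t$ just above $x_2-s$. Rectangles have positive probability. Hence $r_\infty>0$ on $(0,L)$.

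The density $\rho:=dK_\infty/dK$ is bounded. Put $r(x):=K[x-s,x]$ and $\bar\rho(x):=r_\infty(x)/r(x)=\E[\rho(T)\mid X=x]$. Then $dQ_\infty/dQ=\rho(t)/\bar\rho(x)$, and
\[
\int\frac{\{\rho(t)-\bar\rho(x)\}^2}{\bar\rho(x)}\,dQ=\int\rho\,dQ_\infty-\int\rho\,dQ=0,
\]
because the $T$-margins agree. So $\rho$ is a.e.\ constant on almost every window $[x-s,x]$, and therefore on $[0,G]$. This proves $K_\infty=K$.

It follows that $\hat F/\hat\alpha=\mathbb F_m/\hat r$ converges weakly to $\widetilde F/r=F/\alpha$ on every interval $[\delta,L-\delta]$. It remains to control the complement $E_\delta$ of that interval. By \eqref{self} and \eqref{lower},
\[
\hat F(E_\delta)\le2\int_{E_\delta}\frac{\mathbb F_m(dx)}{\mathbb K_m[x-s,x]}.
\]
Given $\widetilde X_1=x$, the count $m\mathbb K_m[x-s,x]$ is one plus a Binomial variable with parameters $m-1$ and $\widetilde K[x-s,x]$. The conditional mean of $1/\mathbb K_m[x-s,x]$ is thus at most $1/\widetilde K[x-s,x]$. Since $\min_{0\le t\le G}F[t,t+s]>0$, we have $\widetilde K\ge cK$, and this bound is at most $C/r(x)$. Hence $\E\hat F(E_\delta)\le CF(E_\delta)$, uniformly in $m$. As $\hat F$ has mass one, letting $\delta\to0$ gives $\hat\alpha\to\alpha$ and $\hat F\to F$. Convergence of the CDFs is uniform because the limits are continuous.

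\subsection{Fixed scores}\label{appfix}

Limit theorems for restricted or weighted permutations are studied by Diaconis et al.\ (2001), Harchaoui et al.\ (2024) and Duan et al.\ (2026). The decomposition into additive functions and their complement also appears in the latter two. We prove the version needed here.

Put $\Delta_mg:=\Gm g-\E^*\Gm^\pi g$. For a fixed $g\in L^2(Q)$, \eqref{perm} gives $\E^*\Gm^\pi g=\E[\Gm g\mid\cO]$. We first show that
\begin{equation}\label{mean}
\E[\Gm g\mid\cO]\to0\quad\text{in }L^2,\qquad g\in\cA^\perp.
\end{equation}
The left-hand side is linear in $g$, with $L^2$-norm at most $\|g\|$. By Lemma \ref{info}(i), we may assume $g=\varphi\chi\one_{I\times J}\in\mathcal R$. Enlarge $\cO$ by the observations outside $I\times J$, together with their indices. The $m'$ observations inside have independent coordinates, so that their matching is conditionally uniform. For $m'\ge1$, the conditional mean of $\sum_jg(Z_j)$ is therefore
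\[
\frac1{m'}\sum_{Z_j\in I\times J}\varphi(\widetilde X_j)\sum_{Z_j\in I\times J}\chi(\widetilde T_j),
\]
and it is zero for $m'=0$. Given $m'$, the two sums are independent and centred, with variances proportional to $m'$. The second moment is thus bounded in $m$, which proves \eqref{mean}.

Since $\Delta_m$ vanishes on $\cA$, it follows that
\begin{equation}\label{lin}
\Delta_mh_\gamma-\Gm\psi_\gamma\to0\quad\text{in }L^2.
\end{equation}

Next we show that
\begin{equation}\label{clt}
\E[e^{i\Gm g}\mid\cO]\to e^{-\|g\|^2/2}\quad\text{in }L^1,\qquad g\in\cA^\perp.
\end{equation}
Split the sample into $m_k:=\lfloor m/k\rfloor$ blocks of fixed size $k$ and a remainder. For block $l$, let $\mathbb G^{(l)}$ and $\cO_l$ be the analogues of $\Gm$ and $\cO$. Put $\zeta_l:=\E[\mathbb G^{(l)}g\mid\cO_l]$ and $\xi_l:=\mathbb G^{(l)}g-\zeta_l$. The $\zeta_l$ are i.i.d.\ and centred. Their standard deviation $\epsilon_k$ tends to zero as $k\to\infty$, by \eqref{mean}. Hence
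\[
\limsup_{m\to\infty}\E\Big|\Gm g-m_k^{-1/2}\sum_l\xi_l\Big|\le\epsilon_k.
\]
Let $\cO'\supset\cO$ be generated by all $\cO_l$ and the remainder. Given $\cO'$, the $\xi_l$ are independent and centred. By the strong law of large numbers, their average conditional variance tends to $\|g\|^2-\epsilon_k^2$. Applied to $\E[\xi_l^2\one\{|\xi_l|>j\}\mid\cO_l]$ for each $j\in\mathbb N$, the strong law also gives Lindeberg's condition almost surely. Therefore
\[
\E\Big[\exp\Big(im_k^{-1/2}\sum_l\xi_l\Big)\,\Big|\,\cO'\Big]\to e^{-(\|g\|^2-\epsilon_k^2)/2}
\]
almost surely and in $L^1$. Taking conditional expectations given $\cO$, the limit superior of the $L^1$-distance in \eqref{clt} is at most $\epsilon_k+\epsilon_k^2/2$. Let $k\to\infty$.

Apply \eqref{clt} to linear combinations of the $\psi_\gamma$. With \eqref{lin}, the finite-dimensional laws of $\gamma\mapsto\Delta_mh_\gamma$, given $\cO$, converge in probability to those of $\mathbb Z$. The squares $(\Gm\psi_\gamma)^2$ are uniformly integrable, because they converge in law and have the same mean as their limit. Truncation and \eqref{lin} then give
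\begin{equation}\label{var}
\E[(\Delta_mh_\gamma)^2\mid\cO]\to\sigma^2(\gamma)\quad\text{in probability.}
\end{equation}

\subsection{Estimated scores}

For a constant $C_0$, let $\mathcal H$ be the class of functions $-\varphi(x)\chi(t)$ with non-decreasing factors, $|\varphi|\le C_0\ell(\widetilde F)$ and $|\chi|\le C_0\ell(\widetilde K)$. By \eqref{env}, it contains all $h_\gamma$ if $C_0$ is large. By \eqref{lower},
\[
1-\frac m{m+1}\hat F\ \ge\ \frac{\hat\alpha}4\Big(1-\mathbb F_m+\frac1m\Big).
\]
Moreover, $\sup_x(1-\widetilde F)/(1-\mathbb F_m+1/m)=O_P(1)$. To see this, write the uniform order statistics as $\Sigma_j/\Sigma_{m+1}$, with partial sums $\Sigma_j$ of standard Exponential variables, and use $\sup_j\Sigma_j/j<\infty$. The same bounds hold for $\hat K$. For any $\epsilon>0$, we can thus choose $C_0$ so that, for large $m$, all $\hat h_\gamma$ lie in $\mathcal H$ with probability at least $1-\epsilon$.

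By Section \ref{appmar}, $\sup_\gamma|\hat h_\gamma-h_\gamma|$ tends to zero in probability, uniformly on each set $\{F\le1-\delta,\ K\le1-\delta\}$. The envelope $C_0^2\mathcal E$ controls the rest. Hence
\begin{equation}\label{close}
\sup_{\gamma\in\Gamma_0}\|\hat h_\gamma-h_\gamma\|\to0\quad\text{in probability.}
\end{equation}

Theorem numbers in this paragraph refer to van der Vaart and Wellner (1996). Monotone functions with values in $[0,1]$ have $L^4$-bracketing entropy $O(1/\epsilon)$ under any law (Theorem 2.7.5). Apply this to each factor on the set where its $\ell$ is at most $C\log(1/\epsilon)$. On the complement, the envelope itself has $L^4$-norm $O(\epsilon)$ and serves as a bracket. By the Cauchy-Schwarz inequality, $\mathcal H$ has $L^2(Q)$-bracketing entropy $O(\epsilon^{-1}\log(1/\epsilon))$. Its bracketing integral is finite, so that $\mathcal H$ is a Donsker class (Theorem 2.5.6) and $\sup_{\mathcal H}|\Gm h|$ has bounded means (Theorem 2.14.2). As the envelope is in $L^4$, the fourth moments are bounded as well (Theorem 2.14.5). Consequently, the modulus
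\[
\mu_m(\delta):=\sup\{|\Gm(h-h')|:h,h'\in\mathcal H,\ \|h-h'\|\le\delta\}
\]
satisfies $\lim_{\delta\to0}\limsup_m\E\mu_m(\delta)^2=0$, with outer expectations where necessary.

For $h,h'\in\mathcal H$ with $\|h-h'\|\le\delta$, we have for every sample
\begin{align*}
|\Delta_m(h-h')|&\le\mu_m(\delta)+\E^*\mu_m^\pi(\delta),\\
\E^*\big[\{\Delta_m^\pi(h-h')\}^2\big]&\le\E^*\big[\mu_m^\pi(\delta)^2\big].
\end{align*}
By \eqref{perm}, the right-hand sides are small in mean when $\delta$ is small and $m$ is large. We use these bounds twice.

First take $h=h_\gamma$ and $h'=h_{\gamma'}$. Then $\gamma\mapsto\Delta_mh_\gamma$ is asymptotically equicontinuous. By Markov's inequality, this also holds conditionally on $\cO$, in probability. The conditional standard deviation is asymptotically equicontinuous as well. Together with Section \ref{appfix}, this proves all assertions of the lemma, including the continuity of $\mathbb Z$, with $\Delta_mh_\gamma$ in place of $\Psi_m(\gamma)$.

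Then take $h=\hat h_\gamma$ and $h'=h_\gamma$. Re-matching does not change $\hat h_\gamma$, so that $\Psi_m(\gamma)=\Delta_m\hat h_\gamma$; the unknown term $Q\hat h_\gamma$ cancels. By \eqref{close}, replacing $h_\gamma$ by $\hat h_\gamma$ changes the process, its re-matched version and its conditional standard deviation by $o_P(1)$, uniformly in $\gamma$. \qed

\section{Proof of Theorem \ref{ken}}\label{appken}

On comparable pairs, $Q\otimes Q$ is invariant under the exchange of the two lifetimes, and the exchange reverses the sign of $\tau$. Hence, for $g\in L^2(Q)$,
\begin{equation}\label{four}
\langle\tau_1,g\rangle=\frac14\iint\tau\cdot\{g(x,t)+g(x',t')-g(x',t)-g(x,t')\}\,dQ\,dQ.
\end{equation}
This shows that $\tau_1\in\cA^\perp$. For $g=-\varphi(x)\chi(t)$ with increasing factors, the integrand on comparable pairs is $|\varphi(x)-\varphi(x')|\,|\chi(t)-\chi(t')|$. In particular, $\langle\tau_1,\psi_{\gamma_0}\rangle>0$.

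(i) If $\varrho_\tau=1$, then $\psi_{\gamma_0}$ is a multiple of $\tau_1$ and hence bounded. The four-point differences in \eqref{four} are the same for $\psi_{\gamma_0}$ and $h_{\gamma_0}$. But those of $h_{\gamma_0}$ are not essentially bounded on a rectangle that reaches $t=G$, because $B_\vth(v)\to\infty$ as $v\to1$.

(ii) Let $s<G/3$ be small; constants depend only on $\theta$ and $G$. On $D$, the Lebesgue density of $Q$ lies between $c/s$ and $C/s$. Here $H(t)=-\log(1-t/G)$, and $\psi_{\gamma_0}$ is a positive multiple of the projection $\psi$ of $-xH(t)$ on $\cA^\perp$. We need four estimates.

\emph{First, $\|\psi\|^2\ge cs^3$.} The rectangle $[G,G+s/2]\times[G-s/2,G]$ has area $s^2/4$. Under the uniform law on it, $x$ has variance $s^2/48$, and $H(t)$ is a shifted standard Exponential variable. The mean squared distance of $xH(t)$ from the additive functions is the product of the two variances. Hence $\|\psi\|^2\ge(c/s)(s^2/4)(s^2/48)$.

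\emph{Second, $\langle\tau_1,\psi\rangle\le Cs^3\log(1/s)$.} Comparable points satisfy $|x-x'|\le s$ and $|t-t'|\le s$, and $\widetilde K$ has a bounded density. By \eqref{four},
\[
\langle\tau_1,\psi\rangle\le Cs\int_0^s\!\int_0^{G-y}\{H(t+y)-H(t)\}\,dt\,dy\le Cs\int_0^sy\{1+\log(G/y)\}\,dy.
\]

\emph{Third, $\|\tau_1\|^2\ge cs^2$.} Let $s\le t\le G-s$ and $x=t+\rho s$ with $\rho\in[0,1]$. Write a second point as $(x+s\xi,t+s\zeta)$. Comparability requires $-\rho\le\xi\le1-\rho$ and $\rho-1\le\zeta\le\rho$. In these coordinates, the set where $\tau=-1$ therefore has area at most $2\rho$. The set where $\tau=1$ contains the triangle $\{\xi>0>\zeta,\ \xi-\zeta\le1-\rho\}$. Thus
\[
\tau_1(x,t)\ge s\{c(1-\rho)^2/2-2C\rho\}.
\]
For $\rho$ below a small constant, this is at least a constant multiple of $s$. The corresponding points have $Q$-probability bounded away from zero.

The three estimates together give $\varrho_\tau^2\le Cs\log^2(1/s)$.

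\emph{Fourth, $\|\psi_{(0,0)}-\dot F(G)\psi\|\le Cs^2$.} Put $R(x):=F(x)-\dot F(G)x$, so that $|\dot R(y)|\le C|y-G|$. The function to be bounded is the projection of $-R(x)H(t)$ on $\cA^\perp$. Up to an element of $\cA$, the product $R(x)H(t)$ equals
\[
\int_t^x\dot R(y)\,\big\{H(t)-H(\min(y,G-s))\big\}\,dy.
\]
For $t\le G-2s$, the braces are at most $s/(G-y)$ in absolute value, and the integral is $O(s^2)$. For $t>G-2s$, we have $|\dot R(y)|\le Cs$, and the braces are at most $\log2+|\log\{(G-t)/s\}|$ in absolute value. The square of this bound has integral $O(s)$ over $t\in(G-2s,G)$. Hence the displayed function has $L^2(Q)$-norm $O(s^2)$, and so has its projection.

Since $\dot F(G)\ge c$, the first and fourth estimates show that the angle between $\psi_{(0,0)}$ and $\psi$ is $O(\sqrt s)$. Its cosine is $\varrho_0=1-O(s)$. \qed

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
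\item Andrews, D.W.K. (2001). Testing when a parameter is on the boundary of the maintained hypothesis. \emph{Econometrica} 69, 683--734.
\item Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. \emph{Ann. Math. Statist.} 26, 21--36.
\item Chaieb, L.L., L.-P. Rivest and B. Abdous (2006). Estimating survival under a dependent truncation. \emph{Biometrika} 93, 655--669.
\item Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.} 25, 573--578.
\item Chiou, S.H., J. Qian, E. Mormino and R.A. Betensky (2018). Permutation tests for general dependent truncation. \emph{Comput. Statist. Data Anal.} 128, 308--324.
\item Choi, S., W.J. Hall and A. Schick (1996). Asymptotically uniformly most powerful tests in parametric and semiparametric models. \emph{Ann. Statist.} 24, 841--861.
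\item Dacunha-Castelle, D. and E. Gassiat (1997). Testing in locally conic models, and application to mixture models. \emph{ESAIM Probab. Statist.} 1, 285--317.
\item Davies, R.B. (1977). Hypothesis testing when a nuisance parameter is present only under the alternative. \emph{Biometrika} 64, 247--254.
\item Diaconis, P., R. Graham and S.P. Holmes (2001). Statistical problems involving permutations with restricted positions. \emph{IMS Lecture Notes Monogr. Ser.} 36, 195--222.
\item Donoho, D.L. (1988). One-sided inference about functionals of a density. \emph{Ann. Statist.} 16, 1390--1420.
\item Duan, D., H. Lyu and W. Powell (2026). Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616.
\item Efron, B. and V. Petrosian (1999). Nonparametric methods for doubly truncated data. \emph{J. Amer. Statist. Assoc.} 94, 824--834.
\item Emura, T. and W. Wang (2010). Testing quasi-independence for truncation data. \emph{J. Multivariate Anal.} 101, 223--239.
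\item Harchaoui, Z., L. Liu and S. Pal (2024). Asymptotics of discrete Schr\"odinger bridges via chaos decomposition. \emph{Bernoulli} 30. arXiv:2011.08963.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\item Holland, P.W. and Y.J. Wang (1987). Dependence function for continuous bivariate densities. \emph{Comm. Statist. Theory Methods} 16, 863--876.
\item Kim, J. and D. Pollard (1990). Cube root asymptotics. \emph{Ann. Statist.} 18, 191--219.
\item Martin, E.C. and R.A. Betensky (2005). Testing quasi-independence of failure and truncation times via conditional Kendall's tau. \emph{J. Amer. Statist. Assoc.} 100, 484--492.
\item Moreira, C., J. de U\~na-\'Alvarez and R. Braekers (2021). Nonparametric estimation of a distribution function from doubly truncated data under dependence. \emph{Comput. Statist.} 36. arXiv:1802.08579.
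\item Shen, P.-S. (2011). Testing quasi-independence for doubly truncated data. \emph{J. Nonparametr. Stat.} 23, 753--761.
\item Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Ann. Math. Statist.} 35, 876--879.
\item Stein, C. (1956). The admissibility of Hotelling's $T^2$-test. \emph{Ann. Math. Statist.} 27, 616--623.
\item Tenzer, Y., M. Mandel and O. Zuk (2022). Testing independence under biased sampling. \emph{J. Amer. Statist. Assoc.} 117. arXiv:1912.05769.
\item Toparkus, A.-M. and R. Wei{\ss}bach (2023). Testing truncation dependence: The Gumbel-Barnett copula. arXiv:2305.19675.
\item Toparkus, A.-M. and R. Wei{\ss}bach (2025). A Kolmogorov-Smirnov-type test for dependently double-truncated data. arXiv:2510.11517.
\item Tsai, W.-Y. (1990). Testing the assumption of independence of truncation time and failure time. \emph{Biometrika} 77, 169--177.
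\item van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item van der Vaart, A.W. and J.A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wei{\ss}bach, R. and D. Wied (2022). Truncating the exponential with a uniform distribution. \emph{Statist. Papers} 63. arXiv:2005.12556.
\end{list}

\end{document}
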